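# Receding Horizon Inverse Reinforcement Learning Is Always Solvable, and PPAD-Complete from Three Steps of Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Receding horizon inverse reinforcement learning seeks a state cost under which a $K$-step planner, replanning at every step, behaves like an expert. It is usually understood to give up optimality in exchange for tractability. We prove that in the worst case the exchange runs the other way. On every irreducible finite system with self-loops, every globally optimal expert is reproduced *exactly* by some state cost, for every $K$ and without a terminal cost. For $K\le2$ this cost is unique up to a constant and efficiently computable, as it is for $K=\infty$. For every fixed $K\ge3$, matching the expert even to constant accuracy is PPAD-complete. Exponentially many conflicting costs can then explain the same behavior, and deciding whether some explanation prefers one given state to another is NP-hard. We obtain these results from a dichotomy for all positive weightings of the planning horizon: the inverse problem is always well posed if and only if the first step weighs at least as much as all later steps together.

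## 1 Introduction

Inverse reinforcement learning (IRL) explains demonstrations by a cost function. The cost serves to reproduce the expert's behavior, and it can be reused with other planners or dynamics. The main expense of IRL is the forward control problem that must be solved for each candidate cost.

Xu, Gao and Hsu [1] reduce this expense with *receding horizon IRL* (RHIRL). They replace the global optimizer with a $K$-step path integral planner and learn a cost that depends on the state alone. They bound the cumulative error under the assumption that the local error is small. They close with two questions: what is the trade-off between *optimality* and *scalability*, and does local planning tie the learned cost to its optimizer?

Both questions concern the map from costs to closed-loop behavior, whatever algorithm is used to invert it. This paper determines when the map is onto, when it is one-to-one, and when it can be inverted efficiently. For the undiscounted planner of [1], the answers are as follows.

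| Horizon | An exact cost exists | Number of costs, up to constants | Finding a cost |
|---|---|---|---|
| $K=1,2$ | always | one | polynomial time |
| each fixed $K\ge3$ | always | can be exponential | PPAD-complete |
| $K=\infty$ (known [4]) | always | one | closed form |

A short horizon thus loses no expressive power. However, inverting a three-step planner is as hard as computing a Nash equilibrium. This holds when the dynamics and the expert's policy are given as explicit tables, so more demonstrations or simulator calls do not help.

The cause is replanning. A receding horizon controller evaluates a move by a continuation that it need not execute. The data do not show this continuation, and the continuation itself depends on the unknown cost. We show that such unobserved plans can carry out arbitrary fixed-point computations.

## 2 Related Work

Maximum entropy IRL [2] and its adversarial variants [3] assume a globally optimal expert. For linearly solvable control, Dvijotham and Todorov [4] recover the value function from the policy and read the cost off the Bellman equation. Cao, Cohen and Szpruch [5] characterize identifiability for entropy-regularized control. In these results, the continuation that the expert plans is the one it executes.

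Receding horizons entered IRL through MacGlashan and Littman [6], and RHIRL [1] scales the idea with path integral control [7]. Xu, Doshi-Velez and Hsu [8] analyze the statistical benefit of a short horizon, modeled by a smaller discount factor. Kordabad, Zanon and Gros [9] show that a finite-horizon controller can represent an optimal policy, given a suitable terminal cost and state-action stage cost. Our existence theorem uses neither freedom.

Closest to our work, Jin, Li and Fridovich-Keil [10] study identifiability for receding horizon linear-quadratic control. They give dimension conditions, describe the consistent costs by polynomial equations, and leave nonlinear dynamics and nonquadratic costs open. Skalse and Abate [11] characterize reward ambiguity under non-exponential discounting, including bounded planning. They treat transition-dependent rewards, mainly in episodic environments, where some ambiguity is present for every planner. In our setting the global planner has none, so all ambiguity comes from the horizon. To our knowledge, neither the threshold nor the complexity classification was known.

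Our reduction starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [12, 13]. The use of graph gadgets on which an agent plans one route and takes another is familiar from Kleinberg and Oren [14].

## 3 Inverting a Receding Horizon Controller

### 3.1 Overview

Consider a system $x_{t+1}=f(x_t,v_t)$ on a set $X$ of $n$ states. Let $P(x,y)$ be the probability that $f(x,v)=y$ under the base control distribution $v\sim\mathcal N(0,\Sigma)$. Every stochastic matrix arises in this way. We call $P$ *admissible* if it is irreducible and $P(x,x)>0$ for all $x$.

Fix a horizon $K$ and weights $\gamma_1=1$ and $\gamma_2,\dots,\gamma_K>0$. Given a state cost $g\in\mathbb R^X$, the planner chooses transition kernels $Q_1,\dots,Q_K$ to minimize

$$\mathbb E\sum_{k=1}^K\gamma_k\Big[g(x_k)+D_{\rm KL}\big(Q_k(x_{k-1},\cdot)\,\|\,P(x_{k-1},\cdot)\big)\Big].$$

For *uniform weights* $\gamma_k=1$, the optimal plan has probability proportional to $\prod_kP(x_{k-1},x_k)e^{-g(x_k)}$. This is the plan distribution of [1], with the temperature absorbed into $g$. Other weights cover discounting and a heavier final step. Put

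$$\Gamma=\gamma_2+\dots+\gamma_K,$$

so that $\Gamma=K-1$ for uniform weights.

For $v\in\mathbb R^X$, define

$$Lv(x)=-\log\sum_yP(x,y)e^{-v(y)},\qquad \pi[v](y|x)=P(x,y)\,e^{Lv(x)-v(y)}.$$

Dynamic programming gives $Q_k=\pi[V_k]$, where

$$V_K=g,\qquad V_k=g+\frac{\gamma_{k+1}}{\gamma_k}LV_{k+1}.\tag{1}$$

Write $\Phi(g)=V_1$. The controller samples the first step of its plan and then replans, so its policy is $\pi_g=\pi[\Phi(g)]$. This follows the analysis in [1]; the implementation there averages the sampled controls instead.

For admissible $P$, the policy $\pi[v]$ determines $v$ up to a constant, because along every edge

$$e^{v(x)-v(y)}=\frac{\pi[v](y|x)\,P(x,x)}{\pi[v](x|x)\,P(x,y)}.\tag{2}$$

An *expert* is a policy $\pi_E=\pi[w]$ with $w\in\mathbb R^X$. Experts are exactly the globally optimal policies for state costs. Indeed, by the Bellman equation, $\pi[w]$ is optimal with discount $\beta<1$, or for average cost when $\beta=1$, precisely for the costs $w-\beta Lw+\text{const}$ [4]. We say that $g$ *explains* the expert if $\pi_g=\pi_E$.

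We use two measures of error. The *policy error* of $g$ is $\max_xD_{\rm TV}(\pi_g(\cdot|x),\pi_E(\cdot|x))$. The *marginal error* over a task of duration $T$, which is the measure in [1], is

$$D_{\rm TV}\Big(\mu,\ \frac1T\sum_{t<T}\mu\pi_g^t\Big).$$

Here both controllers start from the expert's stationary distribution $\mu$.

### 3.2 Exact Cost Functions

The expert's own cost usually produces different behavior at a short horizon. The first theorem says that another state cost always compensates exactly.

**Theorem 3.1.** *For every horizon, all weights and every admissible $P$, the map $\Phi$ is onto. Hence every expert is explained by some state cost.*

The receding horizon policies and the globally optimal policies therefore form the same set. The proof, in Appendix A, uses Brouwer's theorem.

### 3.3 Analysis

Our main theorem shows that the use of a fixed-point theorem reflects the real difficulty of the problem. In computational statements, $P$ and $\pi_E$ are given as rational matrices.

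**Theorem 3.2.** *Fix a horizon and rational weights, and consider admissible systems.*

**(A)** *Suppose $\Gamma\le1$. Then the explaining cost is unique up to a constant. A cost with policy error at most $\epsilon$ can be computed in time polynomial in the input size and $1/\epsilon$.*

**(B)** *Suppose $\Gamma>1$. Then there is an $\epsilon_0>0$, depending only on the weights, for which the following hold.*

1. *Finding a cost with policy error at most $\epsilon_0$ is PPAD-complete.*
2. *Finding a cost with marginal error at most $\epsilon_0/n$ is PPAD-hard, for any $T\ge n/\epsilon_0$. Given the PCP theorem for PPAD, the same holds for marginal error $\epsilon_0$ and any $T\ge1/\epsilon_0$.*
3. *For all $N$ and $D$, there are a system with $O(N)$ states, an expert, and distinct states $y_1,y_1',\dots,y_N,y_N'$ with this property. For every $b\in\{\pm1\}^N$, some explaining cost satisfies $b_i\,(g(y_i)-g(y_i'))\ge D$ for all $i$.*
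4. *Given two states $y,y'$, it is NP-hard to decide whether some explaining cost has $g(y)>g(y')$.*

*For uniform weights, (A) holds when $K\le2$ and (B) holds when $K\ge3$.*

The PCP theorem for PPAD was conjectured in [15] and is the main result of the recent preprint [16]. Only the second sentence of item 2 depends on it.

Items 1 and 2 say that, unless PPAD can be solved in polynomial time, no efficient learner always comes close to the expert, although a cost with zero error exists. Items 3 and 4 say that a demonstrator's preferences cannot in general be inferred, even if its planner and its whole policy are known. The theorem also covers discounting truncated at $K$ steps. Any discount $\beta>1/2$ falls under (B) for all large $K$, although the untruncated problem has a closed form.

The proof of (B) has three parts. We first build a system of max-linear equations that simulates a cyclic circuit. It needs amplification, which is available exactly when $\Gamma>1$. We then construct dynamics for which $\Phi(g)=w$ encodes these equations. Finally, we show that a small error in behavior forces all, or almost all, of the equations to hold approximately. Appendix B gives the details.

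### 3.4 Effect of the Horizon on Transfer

The $2^N$ costs in item 3 give one policy under the $K$-step planner. They give $2^N$ different policies under a global planner, whose policy determines the cost up to a constant. A perfectly fitted cost can therefore be tied to its optimizer. For a fixed system, the tie weakens as the horizon grows.

**Proposition 3.3.** *Fix an admissible $P$ and an expert $\pi[w]$, and let $g^*=w-Lw$. There are $C$ and $\vartheta<1$ such that, for uniform weights and every $K\ge2$, every explaining cost satisfies*

$$\max(g-g^*)-\min(g-g^*)\le C\vartheta^K.$$

The constants depend on the instance. By Theorem 3.2, no horizon is long enough for all instances.

### 3.5 Extension to Continuous State Spaces

Existence and uniqueness do not require a finite state space.

**Proposition 3.4.** *Let $X$ be a compact metric space with a Borel probability measure of full support. Let $P$ be a continuous transition density with $P(x,x)>0$ for all $x$. Then $\Phi:C(X)\to C(X)$ is onto for all weights, and one-to-one if $\Gamma\le1$.*

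Both propositions are proved in Appendix C.

## 4 Example

The ambiguity at $K=3$ can be checked by hand. Take uniform weights and the following chain, in which we omit two self-loops to keep the numbers small:

$$P=\begin{pmatrix}0&1&0\\0&\frac12&\frac12\\\frac12&\frac12&0\end{pmatrix}.$$

With $d=e^{-g}$ and entrywise products, (1) reads $e^{-\Phi(g)}=d\cdot P(d\cdot Pd)$. Then

$$d=(125,1,5)\ \mapsto\ (375,159,320),\qquad d=(\tfrac{75}2,1,4)\ \mapsto\ \tfrac14(375,159,320).$$

The two costs produce the same controller. That controller is globally optimal, in average cost, for a third cost with $d\approx(3.55,1,1.81)$.

## 5 Conclusion

Local planning does not restrict which experts a state cost can represent. From three steps of lookahead on, its price is uniqueness and worst-case tractability.

A learner that may change the planner can avoid this price. It can choose weights with $\Gamma\le1$, or, with uniform weights, add the terminal cost $Lw$ to $g^*$. If the planner belongs to the demonstrator, more information is needed. It suffices to observe the distribution of the second *planned* step, since this gives $V_2$ and then $g=w-\gamma_2LV_2$ up to a constant.

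Our hard instances use specially designed nonlinear dynamics. The complexity for structured systems, such as linear or reversible ones, remains open.

## A Existence, Uniqueness and Algorithms

Norms are supremum norms unless marked otherwise. The case $K=1$ is trivial, so let $K\ge2$. The operator $L$ is monotone and commutes with adding constants. Hence $\gamma_2LV_2$ is monotone in $g$, increases by $\Gamma a$ when a constant $a$ is added to $g$, and is $\Gamma$-Lipschitz.

By (2), $w$ can be computed from the input to any precision and has polynomially bounded norm. If $\|\Phi(g)-w\|\le\epsilon/2$, then $\pi_g\ge e^{-\epsilon}\pi_E$ entrywise, so the policy error is at most $\epsilon$.

**Proof of Theorem 3.1.** Let $W\ge\|w\|$ and $\ell_0\ge\max_x\log(1/P(x,x))$. Since $\min v\le Lv(x)\le v(x)+\ell_0$, recursion (1) gives

$$g(x)+\Gamma\min g\ \le\ \Phi(g)(x)\ \le\ (1+\Gamma)g(x)+\Gamma\ell_0.\tag{3}$$

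Put $a=(W+\Gamma\ell_0)/(1+\Gamma)$ and $a'=W+\Gamma a$. On the box $[-a,a']^X$, let $F(g)$ be the projection of $g+w-\Phi(g)$ onto the box. For $\xi\ge0$ we claim

$$\|F(g)-g\|\le\xi\quad\Longrightarrow\quad\|\Phi(g)-w\|\le(1+\Gamma)\xi.\tag{4}$$

If $\Phi(g)(x)-w(x)>\xi$, the projection is active at $x$, so $g(x)\le-a+\xi$. Then (3) gives $\Phi(g)(x)\le-W+(1+\Gamma)\xi$, as required. If $w(x)-\Phi(g)(x)>\xi$, then $g(x)\ge a'-\xi$, and (3) gives $\Phi(g)(x)\ge W-\xi$, a contradiction. This proves (4). Brouwer's theorem and (4) with $\xi=0$ finish the proof. ∎

**Membership in PPAD.** Finding $g$ with $\|F(g)-g\|\le\xi$ is in PPAD when $F$ is a self-map of a rational box, has a given Lipschitz constant, and can be evaluated to any precision in polynomial time [17, 18]. With $W$ and $\ell_0$ rational, our $F$ has these properties. Now apply (4).

**Proof of Theorem 3.2(A).** Suppose $\pi_g=\pi_{g'}$. By (2), we may shift $g'$ by a constant so that $\Phi(g)=\Phi(g')$. Suppose $a=\|g-g'\|>0$, and without loss of generality $g(x)-g'(x)=a$.

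By monotonicity, $V_2(g)-V_2(g')\ge-\Gamma a/\gamma_2$ everywhere. The inequality is strict at $x$, where the first term of (1) contributes $a$ instead of $-a$. Since $P(x,x)>0$,

$$\Phi(g)(x)-\Phi(g')(x)>a-\Gamma a\ge0,$$

a contradiction.

For the algorithm, note that $\Psi(g)=w-\gamma_2LV_2(g)$ is nonexpansive. By the previous proof it has a fixed point $g^\circ$ with $\|g^\circ\|\le b:=2W+\Gamma\ell_0$. Set $g_0=0$ and $g_{i+1}=(1-\alpha)\Psi(g_i)$. Induction gives $\|g_i-g^\circ\|\le b$, and so $\|\Psi(g_i)\|\le2b$. By contraction, $\|g_{i+1}-g_i\|\le2b(1-\alpha)^i$. Therefore

$$\|\Phi(g_i)-w\|=\|g_i-\Psi(g_i)\|\le2b\big((1-\alpha)^i+\alpha\big).$$

Take $\alpha=\epsilon/(16(b+1))$ and $i=\lceil\alpha^{-1}\log\alpha^{-1}\rceil$. Rounding errors accumulate at most additively. ∎

## B Theorem 3.2(B) and Proof

Fix rational weights with $\Gamma>1$. A *constant* depends only on these weights.

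### B.1 Sketch

Each state has a default successor and up to three other successors, called *probes*. A probe is expensive but leads toward a reward, and only a plan with its full lookahead reaches that reward. In evaluating a state $x$, the planner therefore considers one choice at $x$ and follows defaults afterwards.

If the defaults lead around a ring of states that carry the same cost perturbation, the perturbation is counted with total weight $\Gamma>1$. Rings thus amplify, and a chain of rings implements a threshold gate. The reward in a probed ring must exceed the reward in the ring that probes it, which rules out cycles of rings. A *wire* of default edges after each gate removes this obstruction.

### B.2 Proofs

#### The source problem

A Pure-Circuit instance has variables with values in $\{0,1,\bot\}$, each the output of exactly one gate.

- A NAND gate must output $0$ if both inputs are $1$, and $1$ if some input is $0$.
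- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.

**Lemma B.1** ([12, Corollary 2.2]; [13, Theorems 2.1 and 2.2]). *Satisfying all gates is PPAD-complete. The PCP theorem for PPAD is equivalent to the following: for some $\delta>0$, satisfying a $1-\delta$ fraction of the gates is PPAD-hard, even if each variable is the input of exactly one gate.*

A *threshold network* has nodes $v$, each with a set $I_v$ of one or two input nodes and a threshold $\theta_v\in\{\frac13,\frac12,\frac23\}$. A real vector $t$ *satisfies* $v$ if

$$\min_{u\in I_v}t_u\le\theta_v-\tfrac1{10}\ \Rightarrow\ t_v\ge\tfrac9{10},\qquad \min_{u\in I_v}t_u\ge\theta_v+\tfrac1{10}\ \Rightarrow\ t_v\le\tfrac1{10}.$$

A *Boolean solution* is a $0/1$ vector $b$ with $b_v=1-\min_{u\in I_v}b_u$ for all $v$.

Decode $t_v\le\frac1{10}$ as $0$, $t_v\ge\frac9{10}$ as $1$, and other values as $\bot$. A NAND gate is then one node with threshold $\frac12$. Each output of a PURIFY gate is two nodes in series, with thresholds $(\frac13,\frac12)$ for the first output and $(\frac23,\frac12)$ for the second. Both outputs copy a pure input. The first is $1$ if the input is at least $\frac12$, and the second is $0$ otherwise. So a gate holds whenever its nodes are satisfied.

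#### Step 1: max-linear equations

Given a network, we define a state set $X$, a default map $\sigma:X\to X$, probes, and an *offset* $c(x,y)$ on every default or probe edge. For $s\in\mathbb R^X$ put

$$Hs(y)=\sum_{k=2}^K\gamma_k\,s(\sigma^{k-2}y),\qquad Gs(x)=\max_y\,[c(x,y)-Hs(y)],$$

where $y$ ranges over $\sigma x$ and the probes of $x$.

We first choose constants. Let $\alpha_i=1$ for $i\le0$, and define $\alpha_i$ for $i\ge1$ by

$$\sum_{k=1}^K\gamma_k\alpha_{i+1-k}=0.$$

One of $\alpha_{K+1},\dots,\alpha_{2K}$ is negative. Otherwise they all vanish, and running the recursion backwards gives $\alpha_0=0$. Fix $m\ge K$ with $\alpha_{m+1}<0$. Put $A=-\alpha_{m+1}(1+1/\Gamma)>0$, and fix $j\ge1$ with $\Gamma^{2j}A\ge10$.

The *base* consists of states $q_1,\dots,q_K,z_1,\dots,z_K$. Its defaults are $q_1\to\dots\to q_K\to z_1$ and $\sigma z_i=z_i$. It has zero offsets and no probes.

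The *gadget* of a node $v$ consists of rings $\mathcal R_0,\dots,\mathcal R_{2j}$ and one wire.

- Ring $\mathcal R_i$ is a $\sigma$-cycle of $K$ states with a marked *head* $r_i$. Each of its states has default offset $-1$ and probes $q_1$ with offset $0$.
- For $i\ge1$, each state of $\mathcal R_i$ also probes $r_{i-1}$, with offset $1+1/\Gamma$.
- The wire is a $\sigma$-path $y_m\to\dots\to y_1$ with $\sigma y_1=r_{2j}$. Its head is $o_v=y_m$. Each wire state has default offset $0$ and probes $q_1$ with offset $-1-2\max_{i\le m}|\alpha_i|$.
- Each state of $\mathcal R_0$ also probes $o_u$ for every $u\in I_v$, with offset $A\theta_v+1/\Gamma$.

The value of node $v$ is $t_v=Hs(o_v)/A$.

**Lemma B.2.** *There are Lipschitz functions $\varphi_\theta:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,\theta-\frac1{10}]$ and to $0$ on $[\theta+\frac1{10},\infty)$, with the following property. Let $\xi$ be sufficiently small, and suppose $|s-Gs|\le\xi$ on $q_1,\dots,q_K,z_1$ and on the gadget of $v$. Then*

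$$t_v=\varphi_{\theta_v}\Big(\min_{u\in I_v}t_u\Big)+O(\xi),\qquad s(r_{2j})=(1+1/\Gamma)\,t_v+O(\xi).$$

*In particular, $t$ satisfies $v$, and still does after rounding to precision $\xi$.*

*Proof.* We have $Gs(z_1)=-\Gamma s(z_1)$, so $s(z_1)=O(\xi)$. Going backwards along the base path gives $s(q_i)=O(\xi)$ and $Hs(q_1)=O(\xi)$.

On a ring, the probe to $q_1$ gives $s\ge-O(\xi)$. The default term of $Gs$ is then at most $-1+O(\xi)$, so it does not attain the maximum. The other terms are the same for all states of the ring, so $s$ is constant there up to $O(\xi)$. Put $a_i=Hs(r_i)$ and $\underline t=\min_{u\in I_v}t_u$. Then

$$a_0=\big(1+\Gamma A(\theta_v-\underline t)\big)_++O(\xi),\qquad a_i=\big(1-\Gamma(a_{i-1}-1)\big)_++O(\xi).$$

Without the error terms, two steps of this recursion send $a$ to $1+\Gamma^2(a-1)$ clipped to $[0,1+\Gamma]$. Hence $a_{2j}=(1+\Gamma)\varphi+O(\xi)$, where $\varphi=\varphi_{\theta_v}(\underline t)$ and

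$$\varphi_\theta(t)=\frac1{1+\Gamma}\operatorname{clip}_{[0,1+\Gamma]}\Big(1+\Gamma^{2j}\big[(1+\Gamma A(\theta-t))_+-1\big]\Big).$$

The choice of $j$ gives the stated values of $\varphi_\theta$.

On the last ring, $s=(1+1/\Gamma)\varphi+O(\xi)$. By induction along the wire, the default term at $y_i$ is $\alpha_i(1+1/\Gamma)\varphi+O(\xi)$. It exceeds the probe term, and so equals $s(y_i)$ up to $\xi$. Finally,

$$Hs(y_m)=-\alpha_{m+1}(1+1/\Gamma)\varphi+O(\xi)=A\varphi+O(\xi).\qquad∎$$

#### Step 2: the dynamics and the expert

Let $B\ge1$ be an integer constant, chosen in Lemma B.4. A *unit* is a ring, a wire, or the path $q_1,\dots,q_K$ with head $q_1$. Each unit receives a number $\rho\ge0$. Define a reference cost $\bar g$ by setting $\bar g(\sigma^{K-2}y)=-\rho\gamma_2/\gamma_K$ for the head $y$ of each unit, and $\bar g=0$ elsewhere. Its values along default paths are

$$p_K=\bar g,\qquad p_k=\bar g+\frac{\gamma_{k+1}}{\gamma_k}\,p_{k+1}\circ\sigma.$$

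At a head $y$ we have $p_2(y)=-\rho$ and $p_k(y)=0$ for $k\ge3$.

Every probe $(x,y)$ ends at a head. Define its length and its reduced lengths by

$$\ell(x,y)=\frac{c(x,\sigma x)-c(x,y)}{\gamma_2}+p_2(\sigma x)-p_2(y),\qquad d_k(x,y)=\ell(x,y)+p_k(y)-p_k(\sigma x).$$

Choose the numbers $\rho$, the same in all gadgets, in this order: $\mathcal R_{2j},\mathcal R_{2j-1},\dots,\mathcal R_0$, the wires, the base path. Take $\rho=0$ on $\mathcal R_{2j}$, which no probe enters. For a probe $(x,y)$, the default path from $x$ meets only units that come before the unit of $y$. So each $\rho$ can be taken to be an integer constant large enough that

$$\ell\ge B,\qquad d_k\ge B\ \ (k\ge3),\qquad \gamma_2d_2(x,y)=c(x,\sigma x)-c(x,y).\tag{5}$$

Put $\Lambda=B+2\max_k\|p_k\|$. Let $J$ be the stochastic matrix that sends $z_i$ to $z_{i+1}$ for $i<K$, sends $z_K$ to a uniformly random state, and fixes all other states. Let $M\ge3$ be a multiple of the denominators of the finitely many values of $\ell$, $\Lambda$, $p_1$ and $c$. Put $\tau=M\log2$ and $\eta=2/\tau\le1$.

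Row $x$ of $P$ is the sum of three parts:

- $2^{-M\Lambda}J(x,\cdot)$;
- mass $2^{-M\ell(x,y)}$ on each probe $y$;
- the remaining mass, which is at least $\frac12$, on $\sigma x$.

Every state has a self-loop and reaches $z_K$, and $z_K$ reaches every state. So $P$ is admissible. The expert is $\pi[w]$ with

$$w(x)=\tau\big(p_1(x)+c(x,\sigma x)\big).$$

For constant $M$, both $P$ and $\pi[w]$ are rational and computable in polynomial time.

Write an arbitrary cost as $g=\tau(\bar g+s)$, and let $h=\Phi(g)-w$. Let $\mathcal N(x)$ be the set of states that $P$ can reach from $x$ in at most $K-1$ steps.

**Lemma B.3.** *For every $C$ there is a $C'$, independent of $B$, $M$ and the network, such that the following hold at every state $x$.*

*(a) $s(x)\ge Gs(x)+h(x)/\tau-\Gamma\eta$.*

*(b) If $s\ge-C$ on $\mathcal N(x)$, then $s(x)\le h(x)/\tau+C'$.*

*(c) If moreover $s\le C$ at all states that occur in $Gs(x)$, and $B\ge C'$, then $|s(x)-Gs(x)-h(x)/\tau|\le\Gamma\eta$.*

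*Proof.* Put $D_k=V_k/\tau-p_k$ and $E_k(x)=LV_k(x)/\tau-p_k(\sigma x)$. By (1),

$$D_K=s,\qquad\gamma_kD_k=\gamma_ks+\gamma_{k+1}E_{k+1},\qquad h(x)/\tau=s(x)+\gamma_2E_2(x)-c(x,\sigma x).\tag{6}$$

Let $U_k(x)$ be the minimum of $D_k(\sigma x)$ and of $d_k(x,y)+D_k(y)$ over the probes $y$ of $x$. The quantity $e^{-\tau E_k(x)}$ is a sum of at most five terms: one for the default, at most three for probes, and one for $J$. Since $\log5<2$ and the default has mass at least $\frac12$,

$$\min\Big\{U_k(x),\ B+\min_{y:P(x,y)>0}D_k(y)\Big\}-\eta\ \le\ E_k(x)\ \le\ U_k(x)+\eta.\tag{7}$$

By (5), with $y$ ranging over the default and the probes,

$$\gamma_2U_2(x)-c(x,\sigma x)=\min_y\,[\gamma_2D_2(y)-c(x,y)].\tag{8}$$

(a) Using $E_k\le D_k\circ\sigma+\eta$ repeatedly in (6) gives $\gamma_2D_2(y)\le Hs(y)+(\Gamma-\gamma_2)\eta$. Combine this with (6), (8) and the upper bound in (7).

(b) By (5), all $d_k$ with $k\ge2$ are bounded below independently of $B$. Downward induction on $k$, using (6) and (7), gives $D_k\ge-C''$ at all states within $k-1$ steps of $x$. Here $C''$ depends only on $C$ and the weights. So $E_2(x)$ is bounded below, and (6) gives the claim.

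(c) Let $y$ be the default or a probe of $x$. The argument of (a) gives $D_k(\sigma^{k-2}y)\le C''$ for $k\ge2$, after enlarging $C''$. Take $C'\ge2C''$, so that $B\ge2C''$.

For $k\ge3$, consider (7) at the state $\sigma^{k-3}y$. Each probe term and the term containing $B$ is at least $B-C''$, and hence at least the default term. Thus

$$|E_k(\sigma^{k-3}y)-D_k(\sigma^{k-2}y)|\le\eta.$$

Summing in (6) gives $|\gamma_2D_2(y)-Hs(y)|\le(\Gamma-\gamma_2)\eta$. At $x$ with $k=2$, the term containing $B$ is again at least the default term, so $|E_2(x)-U_2(x)|\le\eta$. Now use (6) and (8). ∎

**Lemma B.4.** *For a sufficiently large constant $B$ and all sufficiently large $M$:*

*(i) If $|h|\le2$ on the base and on the gadgets of $v$, of its inputs, and of their inputs, then Lemma B.2 applies to $v$ with $\xi=(1+\Gamma)\eta$.*

*(ii) For every Boolean solution $b$ there is a cost with $h=0$ and $\|t-b\|\le\frac1{10}$.*

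*Proof.* (i) Where $|h|\le2$ we have $|h|/\tau\le\eta$. We first bound $s$ by constants independent of $B$.

Lemma B.3(a) gives $s(z_i)\ge-\eta$ for all $i$. Since $\mathcal N(z_1)=\{z_1,\dots,z_K\}$, part (b) bounds $s(z_1)$ above. Alternating (a) and (b) then bounds $s(q_K),\dots,s(q_1)$ on both sides.

Every gadget state probes $q_1$, so (a) bounds $s$ below on all the gadgets in the hypothesis. Wires and the base path have at least $K$ states. So for $x$ in the gadget of a node, $\mathcal N(x)$ lies in that gadget, the gadgets of its inputs, and the base path. Hence (b) bounds $s$ above on the gadgets of $v$ and of its inputs.

For large $B$, part (c) now applies on $q_1,\dots,q_K,z_1$ and on the gadget of $v$. It gives $|s-Gs|\le(1+\Gamma)\eta$ there.

(ii) Take a guess $\hat t$ with $\|\hat t-b\|\le\frac1{10}$ and a vector $e\in[-\Gamma\eta,\Gamma\eta]^X$. Define $s$ by substitution, first on the base, then on the rings in increasing order, then on the wires:

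- At $z_i$, set $s(z_i)=e(z_i)/(1+\Gamma)$.
- On the base path and on wires, set $s(x)=-Hs(\sigma x)+e(x)$.
- On rings, set $s(x)$ to $e(x)$ plus the largest probe term of $Gs(x)$, with $A\hat t_u$ in place of $Hs(o_u)$.

This $s$ is continuous in $(\hat t,e)$ and bounded by a constant independent of $B$. The calculation in Lemma B.2 shows that the omitted terms of $G$ do not attain the maximum. It also gives

$$t_v=\varphi_{\theta_v}\Big(\min_{u\in I_v}\hat t_u\Big)+O(\eta)=b_v+O(\eta).$$

By Lemma B.3(c), $e'=s-Gs-h/\tau$ satisfies $\|e'\|\le\Gamma\eta$. So for large $M$, the map $(\hat t,e)\mapsto(t,e')$ sends a box continuously into itself. At a fixed point the guesses are correct, so $s-Gs=e$. Then $e'=e$ gives $h=0$. ∎

#### Step 3: from behavior to the equations

In this step $M$ is a constant. Shift $g$ so that $h(q_1)=0$, which does not change $\pi_g$. Let $\psi$ be $h$ clipped to $[-3,3]$. Let $\Delta(x)$ be the maximum minus the minimum of $\psi$ over the successors of $x$, which include $x$ itself. Call a state $x\ne z_K$ *bad* if $\Delta(x)>1/K$.

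Suppose no base state is bad. Following the path from $q_1$ to $z_K$ shows that $|h|\le2-1/K$ on the base. Also $|h|\le1/K$ at every gadget state that is not bad, since such a state has $q_1$ as a successor. The slack $1/K$ allows the shift of $g$ to be computed with finite precision.

**Lemma B.5.** *There is a constant $C$ such that, for all sufficiently small $\epsilon$:*

*(i) If the policy error is at most $\epsilon$, no state is bad.*

*(ii) If the marginal error is at most $\epsilon$ and $T\ge1/\epsilon$, then no base state is bad and at most $C\epsilon n$ states are bad.*

*Proof.* Since $\|w\|$ is bounded by a constant, there is a constant $\omega>0$ such that all nonzero entries of $\pi_E$ outside row $z_K$ are at least $\omega$. We may also assume $\pi_E(z_K|z_K)\ge\omega$ and $\pi_E(y|z_K)\ge\omega/n$ for all $y$.

Every state reaches $z_K$ within $2K$ steps. So $\mu(z_K)\ge\omega^{2K}$, and $\mu(x)\ge\omega^{2K+1}/n$ for all $x$. At least half of the states probe $q_1$. So $\mu(q_1)$, and then $\mu$ at every base state, is at least a positive constant.

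Fix $x$. Write $\pi_y=\pi_E(y|x)$ and $Z=\sum_y\pi_ye^{-h(y)}$, so that $\pi_g(y|x)=\pi_ye^{-h(y)}/Z$. Summing over unordered pairs,

$$(\pi_E\psi-\pi_g\psi)(x)=\frac1Z\sum_{\{y,y'\}}\pi_y\pi_{y'}\big(\psi(y)-\psi(y')\big)\big(e^{-h(y')}-e^{-h(y)}\big).$$

Every term is nonnegative. For $x\ne z_K$, keep only the pair in which $y$ maximizes and $y'$ minimizes $h$ among the successors of $x$. Since $Z\le e^{-h(y')}$,

$$(\pi_E\psi-\pi_g\psi)(x)\ge\omega^2\Delta(x)\big(1-e^{-\Delta(x)}\big).\tag{9}$$

At a bad state the right side is at least a positive constant. The left side is at most six times the policy error, which proves (i).

For (ii), let $\nu=\frac1T\sum_{t<T}\mu\pi_g^t$. Then $\|\nu-\nu\pi_g\|_1\le2/T$, so

$$\|\mu-\mu\pi_g\|_1\le2\|\mu-\nu\|_1+2/T\le6\epsilon.$$

Since $\mu\pi_E=\mu$,

$$\sum_x\mu(x)(\pi_E\psi-\pi_g\psi)(x)=(\mu-\mu\pi_g)\psi\le18\epsilon.$$

By (9), the bad states have total mass $O(\epsilon)$ under $\mu$. The lower bounds on $\mu$ finish the proof. ∎

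#### Proof of Theorem 3.2(B)

*Item 1.* Convert a Pure-Circuit instance into a network and then into a system. A cost with small constant policy error has no bad state, by Lemma B.5(i). By Lemma B.4(i), its vector $t$ satisfies every node and so decodes to a solution. Membership in PPAD was shown in Appendix A.

*Item 2.* Lemma B.5(ii) with $\epsilon=\epsilon_0/n$ and $C\epsilon_0<1$ again leaves no bad state, and we decode as before.

For constant error, start from the second problem in Lemma B.1. Each node of its network feeds at most two nodes. So one bad state violates the hypothesis of Lemma B.4(i) for at most seven nodes, and at most $7C\epsilon_0n$ gates fail. Since $n$ is at most a constant times the number of gates, this is at most a $\delta$ fraction for small $\epsilon_0$.

*Item 3.* Take $N$ pairs of nodes, where each node is the only input of its partner. This network has $2^N$ Boolean solutions. Let $y_i,y_i'$ be the heads of the last rings in pair $i$, and note that $\bar g=0$ at these states. By Lemmas B.4 and B.2, each Boolean solution gives an explaining cost with $|g(y_i)-g(y_i')|\ge\tau/2$ and the prescribed signs. Choose $M$ so that $\tau\ge2D$. The number of states does not depend on $M$.

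*Item 4.* We reduce from satisfiability. Write the formula with binary AND and OR gates applied to literals, and build a network as follows.

- For each variable, take two literal nodes that read each other with threshold $\frac13$.
- For AND, take a node with threshold $\frac23$ on both inputs, followed by a node with threshold $\frac12$.
- For OR, take a node with threshold $\frac23$ on each input, followed by a node with threshold $\frac12$ on both.

Add a node with threshold $\frac12$ that reads the output of the formula. Let $y$ and $y'$ be the heads of the last rings of the output node and of this extra node.

A satisfying assignment extends to a Boolean solution. Lemmas B.4 and B.2 then give an explaining cost with $g(y)>g(y')$.

Conversely, take any explaining cost and shift it so that $h=0$. Its vector $t$ satisfies all nodes. Declare a variable true when its positive literal has value above $\frac12$. Then every false literal has value at most $\frac12$, and by induction every false gate has value at most $\frac1{10}$. If the formula is unsatisfiable, the output has value at most $\frac1{10}$ and the extra node has value at least $\frac9{10}$. Lemma B.2 gives $g(y)<g(y')$. ∎

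## C Long Horizons and Continuous State Spaces

**Proof of Proposition 3.3.** Shift $g$ so that $\Phi(g)=w$, and take $W$ and $\ell_0$ as in Appendix A. Let $Q=\operatorname{diag}(e^{-g})P$ and $Z_k=Q^k\mathbf 1$. Then $Z_K=e^{-w}$ and $Z_{K-1}=e^{-V_2}$.

We first bound $g$ independently of $K$. By (3), $g\ge-W-\ell_0$. For the upper bound, view $Z_{K-1}(x)$ as a sum over paths of $K-1$ states that start at $x$. The paths on which $g>0$ throughout contribute at most $1$. In every other path, repeat the first state with $g\le0$. This maps such paths injectively to paths of $K$ states and multiplies the weight by at least $e^{-\ell_0}$. Hence

$$Z_{K-1}\le1+e^{\ell_0}Z_K\le1+e^{\ell_0+W}.$$

So $g=w+\log PZ_{K-1}$ is bounded above independently of $K$.

It follows that the entries of $Q^n$ lie between two positive numbers that do not depend on $K$ or $g$. Write $\operatorname{osc}=\max-\min$. Birkhoff's theorem [19] says that a positive matrix contracts the distance $\operatorname{osc}(\log Z-\log Z')$ by a factor below $1$ that is bounded in terms of the ratio of its extreme entries. The matrix $Q$ itself does not increase this distance. Thus

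$$\operatorname{osc}(w-V_2)=\operatorname{osc}(\log Z_K-\log Z_{K-1})\le C\vartheta^K.$$

Finally, $g-g^*=Lw-LV_2$, and $\operatorname{osc}(Lw-LV_2)\le\operatorname{osc}(w-V_2)$. ∎

**Proof of Proposition 3.4.** Let $K\ge2$. The uniqueness argument of Appendix A carries over. Its strict inequality at $x$ holds on a neighborhood of $x$, and that neighborhood has positive mass under $P(x,\cdot)$.

For existence, the map $\Psi(g)=w-\gamma_2LV_2(g)$ is continuous on $C(X)$. It is compact by the Arzelà–Ascoli theorem. By Schaefer's theorem [20], it has a fixed point if the solutions of $g=\lambda\Psi(g)$ with $\lambda\in[0,1]$ are uniformly bounded.

Cover $X$ by finitely many open balls $U$ such that $P$ has a positive lower bound on each $U\times U$. Let $m_U(v)$ be minus the logarithm of the average of $e^{-v}$ over $U$. This functional is monotone and commutes with adding constants. For some $\ell_0$ we have $Lv\le m_U(v)+\ell_0$ on each $U$. Applying $m_U$ to (1) then gives

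$$\gamma_2LV_2\le\Gamma\big(m_U(g)+\ell_0\big)\quad\text{on }U.$$

Suppose $g=\lambda\Psi(g)$. Then $g\ge-\lambda\big(\|w\|+\Gamma\ell_0+\Gamma m_U(g)\big)$ on $U$. Applying $m_U$ once more,

$$(1+\lambda\Gamma)\,m_U(g)\ge-\|w\|-\Gamma\ell_0.$$

So $\int e^{-g}$ is uniformly bounded. Since $P$ is bounded, $Lg$ is uniformly bounded below, and by downward induction in (1) so is every $LV_k$. The equation $g=\lambda\Psi(g)$ now bounds $g$ above. This bounds $LV_2$ above, and the same equation then bounds $g$ below. ∎
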